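\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{F_{\boldsymbol\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\td}{\tilde\delta}

\title{A One-point Proof of the Error Bound for\\
Physics-informed Risk Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned risk probability should be accurate at every state, but training
only controls average losses. Wang and Nakahira bounded the maximum error of a
physics-informed neural network by its mean residual and mean boundary error,
under Lipschitz assumptions. Their proof passes through a maximum principle, a
comparison principle, an exponential barrier and an interpolation lemma. In
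this paper, we prove their theorem directly by examining one point, a
maximizer of the error minus a multiple of time. The derivative test at this
point and Markov's inequality on a ball around it make up the whole proof.
There are no lemmas, and no theorem on partial differential equations is used.
The hypotheses and the explicit thresholds of the theorem are unchanged, and
the coefficient of the residual term becomes the time horizon, whatever the
drift and the noise.
\end{abstract}

\noindent\textbf{Keywords:} Physics-informed learning; risk probability
estimation; uniform error bounds.

\section{Introduction}

Safe controllers query risk probabilities at individual states, so a guarantee
for a learned risk probability has to be pointwise. The main theorem of
\citet[Theorem~6]{wang2023} gives such a guarantee for physics-informed neural
networks (PINNs) trained on the partial differential equation (PDE) for risk.
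Its proof is built in three layers.
\begin{itemize}
\item \textit{Parabolic theory.} The weak maximum principle and the comparison
principle are quoted without proof.
\item \textit{A stability estimate.} An exponential barrier, which needs
bounded drift and nondegenerate noise, bounds the error by the suprema of the
residual and of the boundary error.
\item \textit{An interpolation lemma.} Each supremum is bounded by the
corresponding mean.
\end{itemize}
Each layer is a statement about a whole function on a whole set. We observe
that the theorem needs the content of these statements at only one point, and
that a suitable choice of that point makes the layers unnecessary. The result
is the half-page proof in Appendix~\ref{app:proof}.

\section{Related Works}

\subsection{Uniform error bounds from mean losses}

\citet[Theorem~2.4]{peng2020} proved the elliptic version of the theorem. They
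combined the barrier estimate of \citet[Theorem~3.7]{gilbarg} with an
interpolation lemma for Lipschitz functions (their Lemma~2.3).
\citet{wang2023} carried this argument over to parabolic equations. The
parabolic theorem is restated by \citet{wang2024} and adapted to spline
networks by \citet{wang2025}. We take from Peng et al.\ the regularity
constant of a set, and the idea that a Lipschitz function which is large at a
point is at least half as large on an explicit ball. We do not invoke their
lemma.

\subsection{Stability of parabolic equations}

It is classical that a barrier depending only on time gives a sup-norm
estimate for parabolic equations \citep[Section~5.3]{han2011}.
\citet[Appendix~F.4]{mukherjee2026} derive such an estimate for neural solvers
from the weak maximum principle. That principle is in turn proved by
subtracting $\varepsilon T$, applying the derivative test and letting
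$\varepsilon\to0$ \citep[Section~7.1.4]{evans2010}. Other approaches use a
stochastic representation \citep{nakano2026} or bound the error in $L^2$
\citep{deryck2021}. The shortest proof of the theorem that we can assemble
from earlier work joins the time barrier estimate to the lemma of Peng et al.
We borrow the linear function of time and the derivative test from this
classical argument, and Section~\ref{sec:method} identifies the steps of the
assembled proof that we remove.

\section{Problem Formulation}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain of states and let $T_H>0$.
We write
\[
D=\Omega\times[0,T_H],\qquad
\Sigma=(\partial\Omega\times[0,T_H])\cup(\Omega\times\{0\}),
\]
and $\bar D$, $D^\circ$ for the closure and the interior of $D$. For a system
with closed-loop drift $f:D\to\mathbb{R}^d$ and noise magnitude $\sigma>0$,
the residual of a function $v(x,T)$ is
\begin{equation}
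W_v=\frac{\partial v}{\partial T}-f\cdot\nabla_x v
-\frac{\sigma^2}{2}\Delta_x v .
\end{equation}
The risk probability PDE is $W_u=0$. We assume nothing about $f$.

The losses are averages over the sets $S=\Sigma$ and $S=D$, of dimension $k=d$
and $k=d+1$ respectively. On each, $|\cdot|$ denotes $k$-dimensional measure,
and uniform sampling presupposes $0<|S|<\infty$. Let $B(z,r)$ be the closed
Euclidean ball in $\mathbb{R}^{d+1}$, and let
$\omega_k=\pi^{k/2}/\Gamma(k/2+1)$.

\begin{definition}[Regularity; \citealp{peng2020}]
The regularity of $S$ is
\[
R_S=\inf_{z\in S,\ r>0}\frac{|B(z,r)\cap S|}{\min\{|S|,\ \omega_k r^k\}} .
\]
In other words, $R_S$ is the largest constant for which a uniform sample
$\mathbf Z$ from $S$ satisfies
\begin{equation}
\label{eq:regularity}
\pr\big(\mathbf Z\in B(z,r)\big)\ \ge\
R_S\min\Big\{1,\ \frac{\omega_k r^k}{|S|}\Big\}
\qquad\text{for all } z\in S,\ r>0 .
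\end{equation}
\end{definition}

\begin{remark}
\citet{wang2023} write this definition out for $D$ only. For $\Sigma$ we use
$k=d$, as their formula for $\td_1$ does. We take $R_\Sigma,R_D>0$, since
otherwise their bound is infinite and there is nothing to prove.
\end{remark}

Our goal is to bound the error of a network $\F$ at every point of $D$, given
only its mean boundary error, its mean residual and a Lipschitz constant.

\section{Proposed Method}
\label{sec:method}

In this section, we explain the argument and compare it with the earlier ones.
The theorem involves two thresholds, $\td_1$ for the boundary error and
$\td_2$ for the residual. Suppose that the claimed bound fails, and consider a
point $z$ that maximizes
\[
\F-u-\td_2T .
\]
If $z$ lies on $\Sigma$, the boundary error reaches $\td_1$ there. If it does
not, the derivative test shows that the residual reaches $\td_2$ there. In
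either case, one ball around $z$ already contributes more to the corresponding
loss than the hypothesis allows.

The saving comes from letting the single term $\td_2T$ do the work of both the
barrier and the perturbation $\varepsilon T$. The classical argument needs
$\varepsilon$ to obtain a strict inequality that contradicts the derivative
test. Here the contradiction comes from the loss, so neither the perturbation
nor the comparison step is needed. Moreover, the ball can be centered at the
point already found, with a radius fixed in advance. There is then no need to
maximize the residual or the boundary error, or to solve an inequality for
their suprema. Table~\ref{tb:steps} lists the steps of each proof when the
results it quotes are written out. The two steps that remain are the known
ones credited in Section~2. Our contribution is to join them directly.

\begin{table}[h]
\centering
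\small
\begin{tabular}{l|ccc}
\hline
\textbf{Step} & \textbf{Original} & \textbf{Assembled} & \textbf{This paper}\\
\hline
Derivative test at a maximizer & yes & yes & yes\\
Lower bound for a mean on a ball & yes & yes & yes\\
Maximum principle (perturbation and limit) & yes & yes & no\\
Comparison with a barrier & yes & yes & no\\
Separate maximizers and bounds for the two suprema & yes & yes & no\\
Exponential barrier computation & yes & no & no\\
\hline
\end{tabular}
\caption{Steps in the proof of \citet{wang2023}, in the proof assembled from
the time barrier estimate and the lemma of \citet{peng2020}, and in ours.}
\label{tb:steps}
\end{table}

\section{Performance Analysis}

In this section, we state Theorem~6 of \citet{wang2023} with an explicit
constant, and then discuss that constant.

\begin{theorem}
\label{thm:main}
Let $u,\F\in C^0(\bar D)\cap C^2(D^\circ)$, where $W_u=0$ in $D^\circ$ and
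$u=\tilde u$ on $\Sigma$. Assume that, for some $\delta_1,\delta_2,l>0$,
\begin{enumerate}
\item $\E\,|\F(\mathbf Y)-\tilde u(\mathbf Y)|<\delta_1$ for $\mathbf Y$
uniform on $\Sigma$;
\item $\E\,|W_{\F}(\mathbf X)|<\delta_2$ for $\mathbf X$ uniform on $D$;
\item each of $\F$, $W_{\F}$ and $u$ is $\frac l2$-Lipschitz on $D$.
\end{enumerate}
Define
\begin{equation}
\label{eq:thresholds}
\begin{aligned}
\td_1&=\max\bigg\{\frac{2\delta_1}{R_\Sigma},\
2l\Big(\frac{\delta_1|\Sigma|}{l\,R_\Sigma\,\omega_d}\Big)^{\frac1{d+1}}\bigg\},\\
\td_2&=\max\bigg\{\frac{2\delta_2}{R_D},\
2l\Big(\frac{\delta_2|D|}{l\,R_D\,\omega_{d+1}}\Big)^{\frac1{d+2}}\bigg\}.
\end{aligned}
\end{equation}
Then
\begin{equation}
\label{eq:pointwise}
|\F(x,T)-u(x,T)|\le\td_1+\td_2T\qquad\text{for all }(x,T)\in D .
\end{equation}
In particular, with $C=\sigma^2T_H$,
\begin{equation}
\label{eq:uniform}
\sup_D|\F-u|\le\td_1+C\,\frac{\td_2}{\sigma^2}.
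\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The thresholds~\eqref{eq:thresholds}
are exactly those of \citet{wang2023}, written with $\omega_k$. Their
conclusion is~\eqref{eq:uniform} for some $C$ that depends only on $D$,
$\Sigma$ and the operator $W$, which is true of $\sigma^2T_H$. The constant
produced by their proof also depends on $\sigma$.

Nothing is lost by this choice of $C$. Appendix~\ref{app:more} shows that the
same argument recovers their exact constant, which does not depend on $T_H$,
and also gives a constant that does not depend on $\sigma$. For the operator
and domain of their first experiment ($f=\sigma=1$, $\Omega=(-10,2)$,
$T_H=10$), their proof gives $C=2(e^{36}-1)\approx8.6\times10^{15}$, while
Theorem~\ref{thm:main} gives $C=10$.

\begin{remark}
Condition~3 is inherited from the original theorem. It excludes domains on
which the initial and boundary values of the risk probability disagree at a
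corner. One remedy is to smooth the data, as \citet{hoshino2026} do.
\end{remark}

\section{Conclusion}

In this paper, we proved the error bound of Wang and Nakahira from the
derivative test and Markov's inequality, both applied at a single point. The
proof keeps the original hypotheses and thresholds, and shows that the error
grows at most linearly in the time horizon for every drift and noise level.
It remains to find an equally short argument that allows the corner
discontinuity of exact risk probabilities.

\appendix

\section{Proof of the Theorem}
\label{app:proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Let $h=\F-u$. By condition~3 and continuity, $h$ is $l$-Lipschitz on $\bar D$.
Suppose that~\eqref{eq:pointwise} fails at $(x_0,T_0)$. We may assume
$T_0<T_H$ by continuity, and $h(x_0,T_0)>0$ by negating $\F,u,\tilde u$ if
necessary. Let $z$ maximize
\[
v=h-\td_2T
\]
over the compact set $\bar\Omega\times[0,T_0]$, so that
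$v(z)\ge v(x_0,T_0)>\td_1$.
\begin{itemize}
\item If $z\in\Sigma$, then $h(z)\ge v(z)>\td_1$. Put
$(g,S,k,\delta,\td)=(h,\Sigma,d,\delta_1,\td_1)$.
\item Otherwise $z\in\Omega\times(0,T_0]$, and maximality gives
$\nabla_xv=0$, $\Delta_xv\le0$ and $\partial v/\partial T\ge0$ at $z$. Hence
$0\le W_v(z)=W_{\F}(z)-\td_2$. Put
$(g,S,k,\delta,\td)=(W_{\F},D,d+1,\delta_2,\td_2)$.
\end{itemize}
In both cases $z\in S$, $g(z)\ge\td$, and $g$ is $l$-Lipschitz on $S$. With
$r=\td/(2l)$, we therefore have $g\ge\td-lr=lr$ on $B(z,r)\cap S$. For
$\mathbf Z$ uniform on $S$, condition~1 or~2, Markov's inequality
and~\eqref{eq:regularity} give
\[
\delta\ >\ \E\,|g(\mathbf Z)|\ \ge\ lr\,\pr\big(\mathbf Z\in B(z,r)\big)
\ \ge\ \min\Big\{lR_S\,r,\ \frac{lR_S\,\omega_k}{|S|}\,r^{k+1}\Big\}
\ \ge\ \delta ,
\]
where the last step holds because~\eqref{eq:thresholds} says that
$r\ge\delta/(lR_S)$ and $r^{k+1}\ge\delta|S|/(lR_S\,\omega_k)$. This
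contradiction proves~\eqref{eq:pointwise}, and $T\le T_H$
gives~\eqref{eq:uniform}.
\end{proof}

\section{Additional Theorems}
\label{app:more}

This appendix is not needed for Theorem~\ref{thm:main}. It records other
values of $C$ that the same argument provides.

\begin{theorem}
\label{thm:constants}
In the setting of Theorem~\ref{thm:main}, assume also that $\|f\|\le b$ on $D$
and that, after a translation, $\Omega$ lies in the slab $0<x_1<w$.
Then~\eqref{eq:uniform} holds with each of
\[
C=\frac{w^2}{4}+bwT_H\qquad\text{and}\qquad
C=2(e^{\alpha w}-1),\quad\text{where }\alpha=1+\frac{2b}{\sigma^2}.
\]
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{thm:constants})]
Let $\psi$ be smooth, with $\psi\ge0$ on $\bar D$ and $W_\psi\ge1$ in
$D^\circ$. Repeat the proof of Theorem~\ref{thm:main} with $\td_2\psi$ in
place of $\td_2T$. The first case is unchanged because $\psi\ge0$, and the
second becomes
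$0\le W_v(z)=W_{\F}(z)-\td_2W_\psi(z)\le W_{\F}(z)-\td_2$. We obtain
$|\F-u|\le\td_1+\td_2\psi$ on $D$. The two constants are the upper bounds for
$\sigma^2\psi$ given by the choices
\begin{align*}
\psi&=\frac{x_1(w-x_1)+bwT}{\sigma^2}, &
W_\psi&=1+\frac{bw-f_1\cdot(w-2x_1)}{\sigma^2}\ge1,\\
\psi&=\frac{2(e^{\alpha w}-e^{\alpha x_1})}{\sigma^2}, &
W_\psi&=\alpha\Big(\alpha+\frac{2f_1}{\sigma^2}\Big)e^{\alpha x_1}\ge1 .
\qedhere
\end{align*}
\end{proof}

The first constant in Theorem~\ref{thm:constants} is independent of $\sigma$.
The second comes from the barrier of \citet{gilbarg}, and it is the constant
obtained by \citet{wang2023}.

\end{document}
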